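# When Does DUPLE Return a Good Model? Smoothness versus the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The DUPLE algorithm of Sanyal et al. optimizes a concave function of class-wise rewards. It takes gradient steps on a cost-weighted objective, sets the costs from the running average of past rewards, and returns its last iterate. Its known guarantee says that some gradient along the way is small. We ask whether the returned model converges, and answer this for the batch algorithm with concave rewards. With two or three classes, a Lipschitz-smooth link function suffices for convergence to an optimal model. With $K\ge4$ classes, convergence holds if the link has $K-2$ Lipschitz derivatives. It can fail if "Lipschitz" is weakened to Hölder with any exponent below one, even though the gradients tend to zero. The same proofs find, in each dimension $d\ge3$, the exact order of smoothness at which Nesterov's differential equation attains the rate $o(1/\tau^2)$.

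## 1 Introduction

Many performance measures for imbalanced classification are concave functions of the class-wise accuracies. Primal-dual methods reduce such a measure to a sequence of cost-weighted problems. Methods for linear models, such as SPADE [2], return an average of their iterates. DUPLE [1] was designed for neural networks and returns the last one.

Sanyal et al. prove that, for a smooth link, DUPLE meets a model at which the cost-weighted gradient is small. They read this as ruling out indefinite oscillation. However, the costs keep moving, and small gradients can carry the model a long way. This leaves a basic question open, even when every cost-weighted problem is concave: *does the model that DUPLE returns converge to an optimal one?*

**Our Contributions.**

1. We prove convergence of the last iterate for arbitrary smooth concave rewards when $K\le3$, and for every $K$ when the link is $C^{K-2,1}$. We assume no strong concavity, growth condition or uniqueness of the optimum. The number of parameters plays no role.
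2. We show that this order of smoothness is sharp for every $K\ge4$.
3. We obtain the same threshold, with the dimension in place of $K-1$, for Nesterov's differential equation.

Our results concern exact gradients, constant step lengths and concave rewards. They apply to linear models and to a top layer trained on frozen features. They do not cover sigmoidal rewards or the non-smooth Min link.

## 2 Related Work

DUPLE builds on SPADE [2] and on the follow-the-leader dual updates of NEMSIS [3], whose guarantees are for averaged models. With linear rewards, it takes gradients at the average of its past iterates. This device is known from double averaging [4] and from game-based derivations of acceleration [5]. Its continuous limit is the averaged form [7] of Nesterov's equation [6]. In that literature the average is the output, and the sequence DUPLE returns is an auxiliary variable.

Two recent lines of work are closest to ours.

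1. Jang and Ryu [8], and Boţ, Fadili and Nguyen [9], prove point convergence of Nesterov's method at critical damping. In our terms this concerns the *average*. We borrow their comparison of two energies in Lemma 1.
2. The rate $o(1/\tau^2)$ holds for damping above the critical value [10, 11]. At the critical value, Ryu [12] gives a $C^1$ function on the plane whose gap stays above $c/(\tau^2\log\tau)$. Our examples remove the logarithm along a sequence of times, and they have Lipschitz gradients and as much further smoothness as is possible.

Tilted walls, which appear in our construction, are also used in [13] at subcritical damping. The class $C^{d-1,1}$ is also the threshold in the Morse–Sard theorem for functions on $\mathbb R^d$ [14], although we do not use that theorem.

## 3 Problem Setting

There are $K\ge2$ classes; [1] treats $K=2$. A model $w\in\mathbb R^N$ earns class-wise rewards $r(w)\in\mathbb R^K$, with Jacobian $J(w)$. Its performance is $\mathcal P(w)=\Psi(r(w))$ for a link function $\Psi$.

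For a differentiable link, the dual step of DUPLE returns the gradient of $\Psi$ at the average past reward. The batch algorithm, started from any $w_1$, is therefore
$$z_t=\frac1t\sum_{s\le t}r(w_s),\qquad \alpha_t=\nabla\Psi(z_t),\qquad w_{t+1}=w_t+\eta J(w_t)^\top\alpha_t. \tag{1}$$

### 3.1 Performance Measures

We assume the following throughout.

- **(A1)** Each $r_k$ is concave and $L$-smooth, and $\|J(w)\|\le G$.
- **(A2)** $\Psi:\mathbb R^K\to\mathbb R$ is concave and $L'$-smooth. Its partial derivatives are positive and sum to at most 1.
- **(A3)** $\mathcal P$ attains its maximum $\mathcal P^*$, and the step length $\eta>0$ satisfies $4\eta\max\{L,L'G^2\}\le1$.

A function is $C^{k,\gamma}$ if its derivatives of order $k$ exist and are locally $\gamma$-Hölder. Thus (A2) gives $C^{1,1}$.

## 4 The Model Returned by DUPLE

### 4.1 Convergence for Smooth Links

**Theorem 1.** *Assume (A1)–(A3). If $K\le3$, or if $\Psi\in C^{K-2,1}$, then $w_t$ converges to a maximizer of $\mathcal P$ from every initial model.*

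The proof is in Appendix A. The threshold comes from a count of volume. Up to a bounded error, the cumulative deviation of the rewards from their optimal values moves in a space of dimension $d=K-1$. We enclose it in a growing convex body, thickened to have volume at least of order $t^{d-1}$.

Smoothness ensures that a lasting oscillation stalls one direction of this body. All the other directions must then grow linearly. This prevents the oscillation from changing direction, and it cannot survive in a fixed direction.

### 4.2 Oscillation for Rougher Links

**Theorem 2.** *For every $K\ge4$, $\gamma\in(0,1)$ and $\eta>0$, there are linear rewards on $\mathbb R^{K-1}$, a link $\Psi\in C^{K-2,\gamma}$ and an initial model such that (A1)–(A3) hold and:*

1. *the gradients in (1) are square-summable;*
2. *for some $c>0$, the iterations with $\mathcal P(w_t)\le\mathcal P^*-c$ have positive lower density.*

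So DUPLE can stabilize in the sense of [1] and still return a suboptimal model at a fixed fraction of all stopping times. The construction, in Appendix B, hands an oscillation from one coordinate to the next before it can decay. Averaging repairs the failure: by Lemma 1, the averaged model converges for every $K$.

### 4.3 Case Study: Nesterov's Differential Equation

For a convex $f:\mathbb R^d\to\mathbb R$ that attains its minimum, consider
$$\ddot X+\frac3\tau\dot X+\nabla f(X)=0,\qquad \dot X(0)=0.$$

**Theorem 3.** *If $d\ge2$ and $f\in C^{d-1,1}$, every solution satisfies $f(X(\tau))-\min f=o(\tau^{-2})$ and $\dot X(\tau)=o(\tau^{-1})$. For every $d\ge3$ and $\gamma\in(0,1)$, there is a convex $f\in C^{d-1,\gamma}$ with Lipschitz gradient, and a solution with $\limsup_{\tau\to\infty}\tau^2(f(X(\tau))-\min f)>0$.*

The proof is in Appendix C.

## A Proof of Theorem 1

### A.1 Energy

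Fix a maximizer $w^*$, and translate so that $w^*=0$, $r(0)=0$ and $\Psi(0)=0$. Put $A=J(0)$ and $\alpha^*=\nabla\Psi(0)$, so that $A^\top\alpha^*=0$. Define
$$f(x)=\langle\alpha^*,x\rangle-\Psi(x),\qquad \rho(w)=Aw-r(w).$$
The function $f$ and the components of $\rho$ are convex and nonnegative, and they vanish at 0. By (A2), $f$ is Lipschitz. Let
$$g_t=\nabla f(z_t),\qquad \nu_t=(A-J(w_t))^\top\alpha_t,\qquad F_t=A^\top g_t+\nu_t.$$
Then $w_{t+1}=w_t-\eta F_t$. The standard inequality for smooth convex functions gives
$$D_t:=\langle g_t,z_t\rangle-f(z_t)\ge\frac{|g_t|^2}{2L'},\qquad D'_t:=\langle\nu_t,w_t\rangle-\langle\alpha_t,\rho(w_t)\rangle\ge\frac{|\nu_t|^2}{2L}.$$
Write $W_t=\sum_{s\le t}w_s$.

**Lemma 1.** *The energy $\mathcal E_t=-t\Psi(z_t)+|w_{t+1}|^2/2\eta$ is nonnegative, and $\mathcal E_{t-1}-\mathcal E_t\ge(D_t+D_t')/2$. The average $W_t/t$ converges to a maximizer.*

*Proof.* Concavity and monotonicity give $\Psi(z_t)\le\mathcal P(W_t/t)\le0$. Concavity of $\Psi$ also gives
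$$t\Psi(z_t)-(t-1)\Psi(z_{t-1})\ge\Psi(z_t)+\langle\alpha_t,r(w_t)-z_t\rangle=D_t+\langle\alpha_t,r(w_t)\rangle.$$
Since $\langle\alpha_t,r(w_t)-J(w_t)w_t\rangle=D_t'$, we obtain
$$\mathcal E_{t-1}-\mathcal E_t\ge D_t+D'_t-\tfrac\eta2|F_t|^2.$$
Now use $|F_t|^2\le4L'G^2D_t+4LD_t'$ and (A3).

It follows that $w_t$ is bounded and that every cluster point of $W_t/t$ is a maximizer. Let $w',w''$ be two cluster points. The energies centred at them both converge, so subtracting shows that $\langle w_t,w'-w''\rangle$ converges. Its averages converge too, which forces $w'=w''$. ∎

From now on, take $w^*$ to be this limit, so that $W_t=o(t)$. Put $U_t=tf(z_t)$ and $Y_t=AW_t$. We have
$$-t\Psi(z_t)=U_t+\sum_{s\le t}\langle\alpha^*,\rho(w_s)\rangle.$$
Since $\alpha^*>0$, it follows that $\sum|\rho(w_s)|<\infty$ and $tz_t=Y_t+O(1)$. Moreover, the limit
$$E=\lim_t\big(U_t+|w_{t+1}|^2/2\eta\big)$$
exists. It remains to show that $E=0$. Note that $g_t,\nu_t\to0$. Constants $C$ below may depend on the trajectory.

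By convexity, for all $y$ and $s>0$,
$$\langle g_u,y\rangle\le sf(y/s)+sD_u. \tag{2}$$
Equality holds for $s=u$ and $y=uz_u$. Since $|g_u|\le C\sqrt{D_u}$, this gives
$$\langle g_u,Y_j\rangle\le U_j+C(jD_u+1/j),\qquad \langle g_j,Y_j\rangle\ge U_j-C/j. \tag{3}$$
Similarly, $\langle\nu_u,w_i\rangle\le D'_u+|\rho(w_i)|$. Sum this over $i>i_0$, use $\nu_u\to0$ for $i\le i_0$, and let $i_0$ grow. We get
$$\langle\nu_u,W_j\rangle\le jD_u'+o(1)\quad\text{as }u\to\infty,\text{ uniformly in }j. \tag{4}$$

### A.2 Convex Bodies and Time Averages

Let $d=\max\{K-1,2\}$, so that $f\in C^{d-1,1}$. Since $A^\top\alpha^*=0$, the range of $A$ lies in a $d$-dimensional subspace. Let $\mathbb B$ be its unit ball. Define
$$P_s^+=\overline{\operatorname{conv}}\big(\{0\}\cup\{\min(1,s/j)Y_j:j\ge1\}\big),$$
$$P_s=P_s^+-P_s^+,\qquad Q_s=P_s+s^{1-1/d}\mathbb B.$$
For $R\ge1$ we have $P_s\subset P_{Rs}\subset RP_s$, and likewise for $Q_s$. By convexity,
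$$sf(y/s)\le C\quad\text{on }P_s^+. \tag{5}$$
Write $\|g\|_s=\max_{y\in P_s}\langle g,y\rangle$.

Let $\mathrm{Av}_t$ denote the average over $u\in[t,3t]$ with probability weights $(t-|u-2t|)/t^2$. For centred second differences,
$$\mathrm{Av}_t\,\Delta^2\phi_u=(\phi_t-2\phi_{2t}+\phi_{3t})/t^2. \tag{6}$$

**Lemma 2.** *Fix $R\ge1$. As $t\to\infty$, with $C$ independent of $R$:*

- *(a) $\mathrm{Av}_t\langle g_u,y\rangle\ge-o(1)$, uniformly in $y\in P^+_{Rt}$;*
- *(b) $\mathrm{Av}_t\|g_u\|_{Rt}\le C+o(1)$;*
- *(c) $\sum_{u=t}^{t'}\|g_u\|_s\le o(1)s+Ct'$, uniformly in $t\le t'\le s$;*
- *(d) $\mathrm{Av}_tU_u\ge\frac23E-o(1)$.*

*Proof.* A generator of $P_s^+$ has the form $y=Ax$ with $x=\min(1,s/j)W_j$. Uniformly in $j$, we have $|x|=o(s)$, and by (4),
$$\langle g_u,y\rangle\ge\langle F_u,x\rangle-sD'_u-o(1).$$
Since $F_u=-\Delta^2W_u/\eta$, (6) gives $\mathrm{Av}_tF_u=o(1/t)$. This proves (a). Also $\sum_{u=t}^{t'}F_u=O(1)$, so
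$$\sum_{u=t}^{t'}\langle g_u,y\rangle\ge-o(1)s\quad\text{on }P_s^+.$$

By (2) and (5), $\langle g_u,y\rangle\le C+sD_u$ on $P_s^+$. The identity $|\xi|=2\xi_+-\xi$ now gives the bounds in (b) and (c) for $|\langle g_u,y\rangle|$, for each $y$ in the relevant body.

To pass to the seminorm, choose a basis $y_i\in P_s$ of its span with maximal determinant. Every point of $P_s$ has coefficients in $[-1,1]$, so $\|g\|_s\le\sum_i|\langle g,y_i\rangle|$.

For (d), apply (6) to
$$\Delta^2\tfrac12|W_u|^2=-\eta\langle F_u,W_u\rangle+\tfrac12(|w_u|^2+|w_{u+1}|^2).$$
This gives $\mathrm{Av}_t\langle F_u,W_u\rangle=2(E-\mathrm{Av}_tU_u)+o(1)$. By (3) and (4), the left side is at most $\mathrm{Av}_tU_u+o(1)$. ∎

The next lemma is the only use of higher smoothness.

**Lemma 3.** *Given $c_0,M>0$, there is $\lambda\in(0,1)$ with the following property. If $s\ge1$, $sD_u\le\lambda$, $\|g_u\|_s\le M$, $v\in P_s^+$ and $|\langle g_u,v\rangle|\ge c_0$, then $v\notin\lambda Q_s$.*

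*Proof.* Suppose that $v=\lambda(y_1-y_2)+\sigma$, with $y_1,y_2\in P_s^+$ and $|\sigma|\le s^{1-1/d}$. Set
$$\varphi(\theta)=sf\Big(\frac{\lambda y_1+\theta\sigma}{2s}\Big)\ge0.$$
By (5), $\varphi(0)\le C\lambda$. Since $\lambda y_1+\sigma=v+\lambda y_2$, also $\varphi(1)\le C$. So $\varphi$ is bounded on $[0,1]$.

On $[-1,1]$, the derivative $\varphi^{(d-1)}$ has Lipschitz constant at most $Cs(|\sigma|/s)^d\le C$. The Taylor polynomial of degree $d-1$ is therefore bounded on $[0,1]$, so its coefficients are bounded. Hence $\varphi'$ is $C$-Lipschitz on $[-1,1]$, and
$$\varphi(\theta)\le\varphi(\theta)+\varphi(-\theta)\le C(\lambda+\theta^2).$$
Applying (2) at $\theta=\pm\sqrt\lambda$ gives $|\langle g_u,\sigma\rangle|\le(C+M)\sqrt\lambda$. Thus
$$|\langle g_u,v\rangle|\le M\lambda+(C+M)\sqrt\lambda,$$
which is below $c_0$ for small $\lambda$. ∎

We also need an elementary fact about volumes, written $|\cdot|$. Let $Q\subset\mathbb R^k$ be a symmetric convex body, $\ell$ the length of a central chord, and $\pi$ the orthogonal projection along that chord. Steiner symmetrization gives
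$$\ell\,|\pi Q|/k\le|Q|\le\ell\,|\pi Q|. \tag{7}$$
In particular, if a symmetric convex body $Q'\subset Q$ has $|Q'|\ge c|Q|$, then $Q'\supset(c/k)Q$.

### A.3 The Limiting Energy Vanishes

Suppose $E>0$. Let $\delta_t=\sum_{u=t}^{3t}D_u$, which is summable over dyadic $t$. Call $u\in[t,3t]$ *$t$-good* if
$$U_u\ge E/100,\qquad tD_u\le100\delta_t,\qquad \|g_u\|_{Rt}\le M.$$
Since $U_u\le E+o(1)$, Lemma 2(d) shows that the first condition holds with weight at least $0.66$ for large $t$. By Markov's inequality we can fix $M\ge E$, independently of $R$, so that good times have weight at least $0.64$ for large $t$.

Set $c_0=E^2/(10^6M)$, take $\lambda$ from Lemma 3, and put $c_1=\lambda/4d^2$. Next fix a large power of two $R$.

Finally, choose a large dyadic $t_0$. The ratio $|Q_s|/s^{d-1}$ is at least $|\mathbb B|$. Taking $t_0$ near the infimum over a tail, we can arrange that
$$|Q_s|\ge\tfrac12(s/t_0)^{d-1}|Q_{t_0}|\quad\text{for all dyadic }s\ge t_0. \tag{8}$$
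Pick a $t_0$-good time $u_0$. Let $v=Y_{u_0}/3\in P^+_{t_0}$ and $\gamma_u=\langle g_u,v\rangle$. By (3), $\gamma_{u_0}\ge E/400$.

We claim that *for every dyadic $t\ge t_0$, some $t$-good $u$ has $|\gamma_u|\ge c_0$.* This contradicts $g_u\to0$, and so proves the theorem. The claim holds at $t_0$. Assume it at $t$, and put $s=Rt$.

**Step 1: all directions other than $v$ expand.** Lemma 3 gives $v\notin\lambda Q_s$, whereas $v\in Q_{t_0}$. Let $\pi$ project along $v$, and put $k=s/t_0\ge R$. By (7) and (8),
$$|\pi Q_s|\ge\frac\lambda{2d}\,|k\,\pi Q_{t_0}|.$$
Since $\pi Q_s\subset k\,\pi Q_{t_0}$, it follows that $\pi Q_s\supset2c_1k\,\pi Q_{t_0}$.

The ball in the definition of $Q_s$ lies in $k^{1-1/d}Q_{t_0}$. For $R^{-1/d}\le c_1$, subtracting support functions gives $\pi P_s\supset c_1k\,\pi Q_{t_0}$. As $Y_j\in(j/t_0)Q_{t_0}$ for $j\ge t_0$, we can write
$$Y_j=\mu_jv+\zeta_j,\qquad \zeta_j\in\frac{j}{c_1s}P_s. \tag{9}$$

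**Step 2: the gradient along $v$ cannot decay.** For dyadic $\tau\in[t_0,2t]$, put
$$\epsilon_\tau=\delta_\tau+\frac1\tau+\frac1s\sum_{u=\tau}^{3\tau}\|g_u\|_s.$$
By Lemma 2(c), $\sum_\tau\epsilon_\tau\le C/R$ for large $t_0$, uniformly in $t$.

Let $\mathcal G_\tau$ consist of the $\tau$-good times with $\tau\|g_u\|_s/s\le100\epsilon_\tau$. It has weight at least $0.6$. Put $m_\tau=\min_{u\in\mathcal G_\tau}|\gamma_u|$.

Fix $\tau\le t$ and write $\epsilon=\epsilon_\tau+\epsilon_{2\tau}$. Constants $C'$ may depend on $c_1$ and $E$, but not on $R$, $t_0$ or $t$. For $u,j\in\mathcal G_\tau\cup\mathcal G_{2\tau}$, (9) gives $|\langle g_u,\zeta_j\rangle|\le C'\epsilon$. Then (3) gives
$$\mu_j\gamma_u\le U_j+C'\epsilon,\qquad \mu_j\gamma_j\ge U_j-C'\epsilon\ge E/200. \tag{10}$$

Take $j\in\mathcal G_{2\tau}$. If $\gamma_u$ has the sign of $\gamma_j$ for some $u\in\mathcal G_\tau$, then (10) gives $|\gamma_j|\ge(1-C'\epsilon)m_\tau$.

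Otherwise, apply Lemma 2(a) to $Y_j\in P^+_{R\tau}$, using (3) outside $\mathcal G_\tau$:
$$-o(1)\le\mathrm{Av}_\tau\langle g_u,Y_j\rangle\le-0.6|\mu_j|m_\tau+0.4U_j+C'\epsilon.$$
Together with (10), this gives $|\gamma_j|\ge m_\tau$ for large $R$ and $t_0$.

In both cases $m_{2\tau}\ge(1-C'\epsilon)m_\tau$. Multiplying over $\tau$ yields $m_{2t}\ge m_{t_0}/2$.

**Step 3: the starting value.** For $j\in\mathcal G_{t_0}$ and $R\ge3/c_1$, both $Y_j$ and $\zeta_j$ lie in $P_{Rt_0}$. Pairing (9) with $g_{u_0}$ gives $|\mu_j|\le800M/E$. By (10), $m_{t_0}\ge2c_0$. Hence $m_{2t}\ge c_0$, which completes the induction. ∎

## B Proof of Theorem 2

### B.1 The Function

Let $d=K-1\ge3$ and choose $d-1+\gamma<q_0<q_1<p<d$. Put $\kappa=1/(p-1)$, so that $1/(d-1)<\kappa<1$. For $n\ge n_0$, where $n_0$ is chosen last, let
$$b_n=2^{n^2},\qquad v_n=b_n^{-\kappa},\qquad T_n=\frac{b_n}{n^2v_n}.$$
Fix a smooth convex $\chi$ that vanishes on $(-\infty,1]$ and has slope 1 on $[2,\infty)$. Index coordinates modulo $d$, write $x_-=\max(-x,0)$, and set
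$$h_i(x)=\sum_{n\ge n_0,\ n\equiv i}\frac{v_n}{b_n}\chi(x/v_n),$$
$$f(x)=\sum_ih_i(x_i)+\sum_i(x_i)_-^{q_1}+\sum_{i<j}(x_i+x_j)_-^{q_0}.$$
We call the three kinds of terms *ramps*, *floors* and *mirrors*. Since $h_i^{(k)}(x)=O(x^{p-k})$ for $x>0$, the convex function $f$ is $C^{d-1,\gamma}$. Its unique minimizer is 0.

We study the recursion
$$Y_t=\sum_{s\le t}w_s,\qquad w_{t+1}=w_t-\nabla f(Y_t/t). \tag{11}$$
View coordinate $i$ as a ball with height $Y^i_t$ and velocity $w^i_t$, moving in the potential $tf(Y/t)$. Quantities at non-integer times are interpolated linearly. Floors act on the length scale $a=t^{1-1/q_1}$, and mirrors on the scale $a_0=t^{1-1/q_0}$.

The motion will have stages $n\ge n_0$, with stage $n$ ending at time $\Theta(T_n)$. During stage $n$, the *main* ball $n\bmod d$ has energy in $[0.9,1.1]$. The other balls are *idle*, with speeds $O(2^{-n})$. Each flight is followed for time at most $2^{O(n)}b_n$, and floors and mirrors first act at time $\Omega(b_{n_0})$. Section B.5 maintains these conditions by induction.

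Constants are independent of $n$ and $n_0$. A quantity is *tiny* if it is $O(2^{-cn^2})$ for some $c>0$. Whenever floors or mirrors act, $1/a_0$, $a_0/a$ and $a/b_n$ are tiny. The last of these uses $q_1<p$ and $T_n\le b_n^{p/(p-1)}$.

### B.2 Free Flight

Suppose some balls move under a sum $\phi$ of terms of $f$. Put $x_t=Y_t/t$, $g_t=\nabla\phi(x_t)$ and $e_t=\frac12|w_{t+1}|^2+t\phi(x_t)$. Direct expansion gives
$$e_{t-1}-e_t=\big[\langle g_t,x_t\rangle-\phi(x_t)\big]+(t-1)B_\phi(x_{t-1},x_t)-\tfrac12|g_t|^2, \tag{12}$$
where $B_\phi$ is the Bregman divergence. We call the bracket the *dissipation*.

Only ramps with $b_m\ge2^{-O(n)}b_n$ are reached in stage $n$. Their force is at most $2^{O(n)}/b_n$, and their dissipation is at most $2^{O(n)}v_n/b_n$. While active, floors and mirrors have force $O(1/a_0)$ and dissipation $O(1/t)$. Since $q_0>2$, both the Hessian and $t|g_t|^2$ are tiny. So the last two terms of (12) have size $\text{tiny}/t$.

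A ball is *launched with speed $V$* if its height is $O(a)$, its own energy is $V^2/2$ up to a tiny error, and it is rising if its height is positive. Its *flight*, with mirrors switched off, ends when it next descends through height 0.

**Lemma 4.** *Let $2^{-O(n)}\le V\le2$.*

- *(a) The energy changes by a tiny amount during the flight. The ball is below height $3a$ only within time $O(a/V)$ of the two ends.*
- *(b) If $m\ge n$ indexes one of its ramps, the flight lasts $O(Vb_m+(v_nt+a)/V)$, where $t$ bounds the current time.*
- *(c) The main ball has ramp force at most $2/b_n$, ramp dissipation at most $4v_n/b_n$, and flight time $\Theta(b_n)$.*
- *(d) Suppose the launch time is at least $2^{-O(n)}T_n$, and $b_n\le S\le2^{O(n)}b_n$. For $V=2^{-\ell n}$, with $\ell$ a large enough constant, the ball is still rising with speed at least $V/2$ after time $S$.*

*Proof.* We bound the durations while the energy stays within one percent of $V^2/2$. Equation (12) then shows that its change is tiny, which closes the argument.

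The velocity is monotone on each side of height 0. While the speed is below $V/2$, the potential is at least $V^2/4$. By convexity, the force at height $y$ is then at least $V^2/4|y|$.

The depth is at most $2a$, so the time in the floor is $O(a/V)$, both at speeds below $V/2$ and above it. At positive heights $O(a)$ the potential is tiny. Above height $2v_mt$ the force is at least $1/b_m$, so the maximal height is at most $2v_mt+V^2b_m$. Splitting at speed $V/2$ again proves (a) and (b).

For (c), the height is $O(b_n)$. If $n>n_0$, then
$$x=O(b_n/T_{n-1})=O(n^24^nv_{n-1})<v_{n-d},$$
because $\kappa(d-1)>1$. So no earlier ramp of this ball is reached. This gives the bounds on force and dissipation. The flight time follows from the force bound and (b).

For (d), the height is at most $2VS$. The ramp impulse is therefore at most
$$CS(VS/t)^{p-1}\le2^{O(n)}V^{p-1}.$$
Since $p>2$, this is below $V/4$ for large $\ell$. ∎

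### B.3 The Schedule

A *bounce* is the end of a flight of the main ball. We fix in advance the bounces at which it will collide with an idle ball.

- **Warm-up.** For $n=n_0$, each of the first $\lceil2^{-5dn}T_n/b_n\rceil$ bounces is a collision. Idle balls take turns cyclically.
- **Regular collisions.** After the warm-up, collisions in stage $n$ are $2^{(\ell+3d)n}$ bounces apart, again in cyclic order. The integer $\ell\ge2$ is fixed below.
- **Handover.** After $T_n/b_n$ bounces of stage $n$, the next collision with ball $n+1$ makes that ball the main one. It first collides with ball $n$, after $2^{3dn}$ bounces. Regular collisions then resume.

By Lemma 4(c), the wait $S$ from each idle launch to that ball's next collision is known up to constant factors. We give the launch an interval of speeds $[V^-,V^+]$. At one endpoint the ball is *early*: its flight ends before the scheduled bounce. At the other it is *late*: it is still rising, above height $2a$.

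| Idle flight | Wait $S$ | Early speed | Late speed |
|---|---|---|---|
| Within the warm-up | $\Theta(b_n)$ | $2^{-3dn}$ | $2^{-n}$ |
| Ball $n$ just after handover | $\Theta(2^{3dn}b_{n+1})$ | $2^{-n}$ | $2^{-\ell n}$ |
| All others | $\Omega(2^{(\ell+3d)n}b_n)$ | $2^{-(\ell+1)n}$ | $2^{-\ell'n}$ |

The early entries follow from Lemma 4(b), using $b_{n+d}=O(4^{dn}b_n)$. In the first row we also use $t=O(2^{-5dn}T_n)$.

The first late entry holds because an idle ball in stage $n_0$ has ramp force at most $2/b_{n_0+1}$. The other two follow from Lemma 4(d), choosing first $\ell$ and then $\ell'>\ell+1$.

### B.4 Collisions

Suppose the main ball $i$ bounces at time $\theta$ with energy $e\in[0.9,1.1]$. Suppose its partner $j$ is then descending at height $\xi a$, with speed $V_{\rm in}=O(2^{-n})$. Switch on their mirror during $[\theta,\theta+Ma]$, where $M$ is a large constant. Define a range for $\xi$ and an output $\psi$ as follows.

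- If the collision is not a handover, then $\xi\in[1/2,2]$, and $\psi$ is the final velocity of $j$.
- At a handover, $\xi\in[a_0/a,2]$, and $\psi=\sqrt{2e_i}$, where $e_i$ is the final own energy of $i$.

**Lemma 5.** *Let $[V^-,V^+]$ be the interval for the next idle launch. Then $\psi<V^-$ at one endpoint of the range of $\xi$, and $\psi>V^+$ at the other. Whenever $\psi\in[V^-,V^+]$, the window ends with the idle ball launched at speed $\psi$ and the main ball rising above height $3a$.*

*Proof.* During the window, the ramp impulses and the change in the pair's energy are tiny. All other forces point upward, so both velocities are nondecreasing up to tiny errors. At $\xi=2$ the mirror is never touched, since $Y^i\ge-1.2a$ and $Y^j\ge1.9a$.

*No handover.* At $\xi=2$ we have $\psi<0$.

Suppose $\psi\le2^{-n}$. Then $w^j=O(2^{-n})$ throughout, so $Y^j=(\xi+o(1))a$ and the mirror impulse is $o(1)$. After rescaling time and height by $a$, ball $i$ follows $\ddot y=q_1y_-^{q_1-1}$ up to $o(1)$. It reaches depth $e^{1/q_1}+o(1)$, and for large $M$ it ends rising above height 3. This gives the launch.

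At $\xi=1/2$, this motion would give $Y^i+Y^j\le-0.3a$. The mirror potential would then exceed the total energy. So $\psi>2^{-n}\ge V^+$ there.

*Handover.* At $\xi=2$ we have $\psi>1$.

At $\xi=a_0/a$, the sum $Y^i+Y^j$ enters and leaves the mirror in time $O(a_0)$. Other forces give a tiny impulse in this time. By conservation of energy, the sum of the velocities is reversed and their difference is preserved, up to tiny errors:
$$(w^i,w^j):\quad(-\sqrt{2e},\,-V_{\rm in})\ \longmapsto\ (V_{\rm in},\,\sqrt{2e}).$$
The floor potential of $i$ is then tiny, and the mirror is not touched again. By the table, $\psi\le2^{-(\ell+1)n}+\text{tiny}<V^-$.

Now suppose $\psi\in[V^-,V^+]$. Then $w^i\le O(2^{-n})$ and $w^j\ge-O(2^{-n})$ throughout. Potential energy above $0.1$ implies an upward force of at least $c/a$, so it can persist only for time $O(a)$. Since the depth is at most $2a$, the same is true of $w^i<-0.1$. These constants do not depend on $M$.

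At some time in the first half of the window, neither occurs, and so $w^j>1.1$. Ball $j$ therefore ends rising above $3a$. If ball $i$ ends at positive height, it has turned around and is rising. ∎

### B.5 Choosing the Initial Model

We use a standard notion from dimension theory. A continuous map $\Phi$ from a compact metric space $\Omega$ to a box $\prod_j[l_j,u_j]$ is *essential* if the following holds: any continuous functions $H_j$ on $\Omega$, negative on $\{\Phi_j=l_j\}$ and positive on $\{\Phi_j=u_j\}$, have a common zero. In particular, $\Omega$ is nonempty. The Poincaré–Miranda theorem says that the identity map of a box is essential.

**Lemma 6.** *Let $\Phi$ be essential and $l<u$. Suppose a continuous $\psi$ is below $l$ on one face of the first coordinate and above $u$ on the other. Then $(\psi,\Phi_2,\dots)$ is essential on $\Omega'=\psi^{-1}[l,u]$.*

*Proof.* Take test functions $H_j$ on $\Omega'$. By Tietze's theorem, extend $H_1$ to be negative on $\{\psi\le l\}$ and positive on $\{\psi\ge u\}$. Extend each other $H_j$ first to its two faces, with the required signs, and then to $\Omega$. After negating $H_1$ if necessary, essentiality gives a common zero. It must lie in $\Omega'$. ∎

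Start the main ball with velocity $\sqrt2$. Let the initial idle velocities range over their box $\Omega_0$. Keep all mirrors off except in scheduled windows.

We construct nested compact sets $\Omega_k$ on which the first $k$ collisions occur as scheduled, and on which the map to the latest launch speeds of the $d-1$ idle balls is essential.

Given $\Omega_k$, follow the main ball to its next scheduled bounce. The time $\theta$ of this bounce is continuous on $\Omega_k$, because the crossing is transversal. Let $\xi a$ be the partner's height at time $\theta$, with $\xi=0$ if its flight has ended. Then $\xi$ is continuous. It vanishes on the partner's early face and exceeds 2 on its late face.

By Lemma 6, we may replace the partner's launch speed by $\xi$, restricted to the range in Section B.4. By Lemmas 5 and 6, we may then replace $\xi$ by $\psi\in[V^-,V^+]$. This defines $\Omega_{k+1}$.

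To continue the induction, the main energy must stay in $[0.9,1.1]$. Sum (12) over the main ball's motion, the completed idle flights and the collision windows. Stage $n$ contributes the following.

- The main ball's ramps dissipate $O(T_nv_n/b_n)=O(n^{-2})$.
- Floors and mirrors dissipate $O(a/t)$ per bounce. Bounces are $\Theta(b_n)$ apart, so the sum is tiny. The one slow exit from the floor after a handover also costs a tiny amount.
- An idle flight of length $S$, launched at time $t$, has ramp impulse $O(V)$ and $x=O(V\min\{1,S/t\})$. Its dissipation per step is at most $xh_i'(x)$. It therefore loses $O(4^{-n}\min\{1,S/t\})$, and these losses sum to $O(n^24^{-n})$.
- The last two terms of (12) have a tiny sum.

The total change over all stages is $O(1/n_0)$, and the idle balls hold energy $O(4^{-n})$. For large $n_0$, the main energy stays in range. Lemma 4(c) then gives the assumed stage lengths.

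Choose $w_1\in\bigcap_k\Omega_k$. Its scheduled motion solves (11). Indeed, a mirror can act only when both balls are below $2a$. By Lemma 4(a), this happens only near the start, where all heights are nonnegative, or near a scheduled collision of that pair. Just before the collision window, both heights are positive. Just after it, the main ball is above $3a$. So every omitted force is zero.

In each main flight, the velocity takes at least $b_n/5$ steps to pass from $-1/2$ to $-1$. Hence
$$\{t:\min_iw_t^i\le-\tfrac12\}\ \text{ has positive lower density}. \tag{13}$$
At the top of each main flight,
$$tf(Y_t/t)\ge0.8. \tag{14}$$

### B.6 The DUPLE Instance

Along this trajectory, the arguments of the floors and mirrors stay above $-\varepsilon$, where $\varepsilon\to0$ as $n_0\to\infty$. Modify these terms smoothly and convexly below $-\varepsilon$, making them affine below $-2\varepsilon$. The trajectory is unchanged. Now $\sup|\nabla f|$ and $\sup\|\nabla^2f\|$ tend to 0 as $n_0\to\infty$.

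Let $A$ map $\mathbb R^d$ isometrically onto $\mathbf 1^\perp\subset\mathbb R^K$, and set
$$r(w)=Aw,\qquad \Psi(z)=\frac1K\sum_kz_k-\frac1\eta f(A^\top z).$$
For large $n_0$, assumptions (A1)–(A3) hold, and (1) is exactly (11). Lemma 1 gives square-summable gradients. Since $\mathcal P^*-\mathcal P(w)=f(w)/\eta$, (13) gives the second claim. ∎

## C Proof of Theorem 3

Put $t=\tau^2/4$, $Y=tX$ and $w=X+\frac\tau2\dot X$. The equation becomes
$$\frac{dY}{dt}=w,\qquad \frac{dw}{dt}=-\nabla f(Y/t),\qquad Y(0)=0.$$
Centre at a minimizer and normalize $\min f=0$. Then
$$\frac d{dt}\Big(tf(X)+\tfrac12|w|^2\Big)=-\big(\langle\nabla f(X),X\rangle-f(X)\big). \tag{15}$$

For the first claim, apply Appendix A with $A=I$, $\rho=0$, $\eta=1$ and $z_t=X$. Replace sums by integrals and second differences by second derivatives. Identity (15) replaces the energy inequality, and (6) is integration by parts.

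Since $tz_t=Y_t$ exactly, (3) and (5) need no global Lipschitz constants. Also $g_t\to0$, because $X$ converges to a minimizer. Lemmas 2 and 3 and Section A.3 then apply unchanged and give $E=0$. Thus $\tau^2f(X)\to0$ and $\tau\dot X=2(w-X)\to0$.

For the second claim, apply Appendix B with (15) in place of (12). The two discretization terms disappear, and all other estimates are the same. Solutions depend continuously on $w(0)=X(0)$ by Gronwall's inequality, so the selection in Section B.5 applies. Finally, (14) gives $\limsup_{\tau\to\infty}\tau^2f(X(\tau))\ge3.2$. ∎
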